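\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\al}[1]{{\footnotesize\textsf{#1}}}
\newcommand{\CRIT}[2]{\mbox{\al{CRIT}$(#1,#2)$}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\framed}[1]{\begin{center}\fbox{\parbox{0.95\textwidth}{#1}}\end{center}}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Price of Never Evaluating the Objective\\
in Full-Rank Equality-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The computational complexity of objective-function-free optimization is analyzed for
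problems whose equality constraints have full rank and define a compact manifold.
Although the objective's value does not enter the definition of a critical point,
withholding it is shown to be very expensive. On the unit circle, an approximate critical
point of a function with Lipschitz gradient can be computed in polynomial time when values
are available, while the same task is NP-hard, under randomized reductions, when only the
gradient is. NP-hardness holds on every connected feasible manifold with zero Euler
characteristic, and the problem is PPAD-complete on all others. For smoother objectives,
evaluating can be replaced by counting. The NP-hard cases then become PPADS-complete in
dimension one and, from dimension four on, complete for a class of ``blind local search''
problems which contains both PLS and PPADS. The same class describes the computation of
second-order points on every feasible manifold of dimension at least three.
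\end{abstract}

\section{Introduction}

Objective-function-free optimization (OFFO) starts from the remark that critical points
are defined by derivatives alone, so that an algorithm may look for them without ever
computing the function it minimizes. Gratton and Toint \cite{GT25} apply this idea to
equality constraints with a full-rank Jacobian. Their \al{ADSWITCH} method alternates
AdaGrad steps in the tangent plane with steps towards feasibility, and reaches an
$\epsilon$-critical point in $\calO(\epsilon^{-2})$ iterations, the order achieved by
first-order methods which do evaluate the objective. Results of the same kind are
available for regularization methods \cite{GJT23}, inequality constraints \cite{BGMT26}
and noisy gradients \cite{GT26}. They suggest that nothing is lost by ignoring the
objective's value. Yet each proof relies on a Lyapunov function containing this very
value, and each bound is exponential in the number of correct digits requested. The purpose
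of this paper is to determine what is lost when the Lyapunov function exists but cannot be
computed, the cost being measured as a function of that number of digits.

Much is known when values are available. Computing a KKT point on a square is complete for
the class CLS $=$ PPAD $\cap$ PLS \cite{FGHS23}, where PPAD captures Brouwer fixed points
and PLS captures local search. Unconstrained critical points \cite{HZ23} and second-order
points (see \cite{KPP26} and its references) lead to PLS-complete problems. Less is known
without values. Chewi, Bubeck and Salim \cite{CBS23} prove that values can reduce the
number of oracle calls needed on the real line. The work closest to ours is that of
Kontogiannis, Panageas, Papadimitriou, Pollatos and Yan \cite{KPPPY26}, who show that
computing a fixed point of projected gradient descent on the square becomes PPAD-complete
when only a circuit for the gradient is given. On a square nothing worse can happen,
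because Brouwer's theorem provides a solution whether or not the field is a gradient.
Equality constraints can remove this protection, and so can a request for second-order
points. These are the cases in which a solution exists \emph{because} a function is being
minimized, and they are our main subject.

Writing $d$ for the dimension of the feasible manifold and $\chi$ for its Euler
characteristic, our contributions are the following (see also Table~\ref{tab}).
\begin{enumerate}
\item Under the usual assumption of a Lipschitz gradient, we prove a dichotomy: the OFFO
problem is NP-hard if $\chi=0$ and PPAD-complete otherwise. For the single constraint
$x_1^2+x_2^2=1$, withholding the objective thus turns a polynomial problem into an
NP-hard one.
\item We show that a Lipschitz Hessian allows a decrease of the objective to be certified
by an injection between two finite sets. This places the problem in a class of total
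search problems, which we call BLS (blind local search). On curves, the problem is
complete for the smaller class PPADS.
\item We prove that BLS is the exact complexity of first-order points for such objectives
when $\chi=0$ and $d\ge4$, and, with one more derivative, that of second-order points
whenever $d\ge3$. These problems are therefore hard for PLS and for PPADS at once.
\end{enumerate}

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
order & feasible & with values & without values, & without values,\\
      & manifold &             & Lipschitz gradient & smoother objective\\
\hline
first  & $d=1$               & polynomial & NP-hard       & PPADS-complete\\
first  & $\chi=0$, $d=2,3$   & in PLS     & NP-hard       & PPADS-hard, in BLS\\
first  & $\chi=0$, $d\ge4$   & in PLS     & NP-hard       & BLS-complete\\
first  & $\chi\ne0$          & in CLS     & PPAD-complete & PPAD-complete\\
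second & $d\ge3$             & in PLS     & ---           & BLS-complete\\
\hline
\end{tabular}
\caption{\label{tab}Summary of Theorem~\ref{main}. NP-hardness is under randomized
reductions. The column ``with values'' is elementary and is given for comparison. The row
$\chi\neq0$ is the counterpart of \cite{KPPPY26} for manifolds.}
\end{table}

Section~\ref{sec:problem} defines the search problem and the relevant complexity classes.
The analysis is carried out in Section~\ref{sec:analysis} and is applied to familiar
constraints in Section~\ref{sec:illus}. Section~\ref{sec:concl} concludes.

\medskip\noindent
{\bf Notation:} We write $\|\cdot\|$ for the Euclidean norm and the norms it induces, $F'$
for the Jacobian of a map $F$, and $[N]=\{0,\ldots,N-1\}$, where $N$ is always a power of
two.

\section{An objective-function-free search problem}\label{sec:problem}

We consider the problem
\begin{equation}\label{problem}
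\min_{x\in\R^n}f(x)\qquad\mbox{subject to}\qquad c(x)=0,
\end{equation}
where $c:\R^n\to\R^m$ is fixed once and for all and $d=n-m\ge1$. Let $\calM=c^{-1}(0)$,
$g=\nabla f$ and $J=c'$. Where $J(x)$ has full rank, $P(x)$ is the orthogonal projection
onto its nullspace, and
\[
g_T=Pg,\qquad \widehat\lambda=-(JJ^T)^{-1}Jg,\qquad
B=\nabla^2f+\sum_{i=1}^m\widehat\lambda_i\nabla^2c_i
\]
are the projected gradient, the least-squares multiplier and (when it exists) the Hessian
of the Lagrangian. Using the measure of \cite{GT25}, we call $x$ \emph{$\epsilon$-critical
of order one} if
\[
\|g_T(x)\|+\|c(x)\|\le\epsilon,
\]
and \emph{of order two} if, in addition, $t^TB(x)t\ge-\epsilon\|t\|^2$ whenever $J(x)t=0$.

We work in the bit model of real computation \cite{Ko91}. A \emph{program} for a map $F$ is
a Turing machine which, given a rational $x$ and an integer $k$, returns a rational vector
within $2^{-k}$ of $F(x)$, in a time bounded by a fixed polynomial\footnote{Our upper
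bounds hold for any such polynomial, and our lower bounds for any sufficiently large one.}
in $k$, the length of $x$ and its own length. For $q\in\{1,2\}$ and $p\ge q$, our problem
is the following, $\calU$ being a fixed neighbourhood of $\calM$ specified in
Section~\ref{sec:ass}.

\framed{{\bf Problem} \CRIT{q}{p}
\begin{description}
\item[Input.] A program for $g$, and a rational $\epsilon\in(0,1]$ written in binary.
\item[Promise.] $g=\nabla f$, where $f$ and its first $p$ derivatives are bounded by one
and Lipschitz continuous with constant one on $\R^n$.
\item[Output.] A rational $x\in\calU$ which is $\epsilon$-critical of order $q$.
\end{description}}

\noindent
Thus $p=1$ means a Lipschitz gradient and $p=2$ a Lipschitz Hessian. In the problem
\emph{with values}, a program for $f$ is also given. We say that \CRIT{q}{p} belongs to a
class if it has a polynomial-time many-one reduction to a problem of that class, correct
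whenever the promise holds. Our deterministic hardness reductions always produce instances
satisfying the promise.

We next recall the standard classes \cite{JPY88,Papa94,BCEIP98}. Let Boolean circuits
compute successors and predecessors in a directed graph on $[N]$ whose in- and out-degrees
are at most one. Let $b_v$ be the out-degree of $v$ minus its in-degree, and suppose that
$b_0=1$. \al{END-OF-LINE} asks for $v\ne0$ with $b_v\ne0$, and \al{SINK} for $v$ with
$b_v=-1$. The search problems reducible to them form PPAD and PPADS, respectively. PLS is
defined likewise by the problem of finding $v$ with ${\rm pot}(S(v))\le{\rm pot}(v)$, given
circuits for $S,{\rm pot}:[N]\to[N]$. We also need a local search whose potential is the
cardinality of a set.

\framed{{\bf Problem} \al{BLIND-ASCENT}
\begin{description}
\item[Input.] Circuits for a map $S:[N]\to[N]$ and, with $v\in[N]$ as an additional
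argument, for membership of a set $A_v\subseteq[N]$ and for maps
$\iota_v:[N]\cup\{*\}\to[N]$ and $\jmath_v:[N]\to[N]\cup\{*\}$.
\item[Output.] A pair $(v,a)$ with $a\in A_v\cup\{*\}$ such that
$\iota_v(a)\notin A_{S(v)}$ or $\jmath_v(\iota_v(a))\ne a$.
\end{description}}

\noindent
We denote by BLS the class of search problems reducible to \al{BLIND-ASCENT}.
\begin{itemize}
\item If no pair $(v,a)$ is a solution for a given $v$, then $|A_{S(v)}|>|A_v|$. A
solution therefore exists at any $v$ maximizing $|A_v|$. Like any total problem with
verifiable solutions, \al{BLIND-ASCENT} is not NP-hard unless NP $=$ coNP \cite{MP91}.
\item BLS contains PLS: take $A_v=\{a:a<{\rm pot}(v)\}$, and let $\iota_v$ fix $A_v$ and
send $*$ to ${\rm pot}(v)$. It also contains PPADS: let every $A_v$ be the set of vertices
with an incoming arc, identify $*$ with vertex $0$, and use successor and predecessor for
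$\iota_v$ and $\jmath_v$.
\item Relative to oracles, PPADS $\not\subseteq$ PPAD \cite{BCEIP98}, PPAD
$\not\subseteq$ PLS \cite{BM04} and PLS $\not\subseteq$ PPADS \cite{Goos22}. In that
sense, BLS is strictly larger than each of these three classes. A comparable combination
of induction with a parity argument appears in \cite{BFI23}.
\end{itemize}

\section{Complexity analysis}\label{sec:analysis}

\subsection{Assumptions}\label{sec:ass}

The following assumptions are in force throughout.
\begin{description}
\item[A0:] The components of $c$ are polynomials with rational coefficients.
\item[A1:] $\calM$ is nonempty, compact and connected, and $J$ has rank $m$ on $\calM$.
\end{description}
Then $\calM$ is a closed orientable manifold of dimension $d$, and $\chi=0$ if $d$ is odd.
Unlike \cite{GT25}, we do not ask for full rank far from $\calM$, which would exclude
spheres. The symbol $\kappa$ and the constants in $\calO(\cdot)$ depend on $c$ and $p$
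only. We let $\calU$ be the closed tube around $\calM$ of a rational radius so small that,
on $\calU$, $J$ has full rank, the nearest-point projection $\pi$ onto $\calM$ is smooth,
and $\|x-\pi(x)\|=\calO(\|c(x)\|)$.

A positive number is \emph{moderate} if the modulus of its logarithm is bounded by a
polynomial in the input length. All scales chosen below are powers of two. A map is
\emph{computable} if a program for it can be written in polynomial time. A fixed bounded
semialgebraic map defined over the rationals, such as $\pi$ or $P$ on $\calU$, is
computable: each inequality $F_i(x)\le t$ is equivalent to a fixed quantifier-free formula,
and one may bisect on $t$.

We call $f$ \emph{admissible} if it is of class $C^{p+1}$, if its derivatives of orders
$0,\ldots,p+1$ have a known moderate bound $\Lambda\ge1$, and if its \emph{gradient} is
computable. To prove hardness, it suffices to construct an admissible $f$ and a moderate
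$\mu$ such that every $\mu$-critical point of $f$ in $\calU$ \emph{reveals} a solution of
the given combinatorial problem, that is, yields one in polynomial time. The instance is
then $f/\Lambda$ with $\epsilon=\mu/\Lambda$.

Finally, we fix a nondecreasing $C^{p+1}$ function $H$ which is zero on $(-\infty,0]$, one
on $[1,\infty)$, and a polynomial with rational coefficients in between.

\subsection{Telescoping sums}

We start by showing how a gradient can imitate an arbitrary vector field, except on a set
which is hard to find. The idea is a computational version of Alberti's theorem
\cite{Albe91}, where the exceptional set has small measure instead.

For $h>0$, the \emph{$h$-digits} of $x\in\R^n$ are the $n$ integers
$\lfloor Nx_i/h\rfloor\bmod N$. For $v\in[N]$, define the \emph{staircase}
$X_{h,v}:\R^n\to\R^n$ by
\[
[X_{h,v}(x)]_i=h\lfloor x_i/h\rfloor+h\,H\big(N(x_i/h-\lfloor x_i/h\rfloor)-v\big).
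\]
This map is of class $C^{p+1}$. Its Jacobian $D_{h,v}$ is diagonal and nonnegative,
vanishes at $x$ unless $v$ is an $h$-digit of $x$, and
\begin{equation}\label{stair}
\|X_{h,v}(x)-x\|\le\sqrt n\,h,\qquad \|D_{h,v}\|=\calO(N),\qquad
\|D_{h,v}'\|=\calO(N^2/h).
\end{equation}

\begin{lemma}\label{telescope}
Let $V:\R^n\to\R^n$ be of class $C^1$. Attach to each vertex $v$ of a finite directed
graph, with in- and out-degrees at most one, a map $X_v$ which is a staircase or the
identity, and let $D_v=X_v'$. Then the sum over arcs
\begin{equation}\label{fsum}
f=\sum_{u\to w}V(X_u)^T(X_u-X_w)
\end{equation}
satisfies
\begin{equation}\label{gsum}
\nabla f=\sum_vD_v\big(b_vV(X_v)+r_v\big),\qquad
r_v=\sum_{w:\,v\to w}V'(X_v)^T(X_v-X_w)+\sum_{u:\,u\to v}\big(V(X_v)-V(X_u)\big).
\end{equation}
\end{lemma}

\begin{proof}
The arc $u\to w$ contributes $D_u\big(V(X_u)+V'(X_u)^T(X_u-X_w)\big)-D_wV(X_u)$ to the
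gradient. Write $-V(X_u)=-V(X_w)+(V(X_w)-V(X_u))$ in the last term and collect the
coefficients of each $D_v$.
\end{proof}

\noindent
The sum \eqref{fsum} has exponentially many terms, but few of those in \eqref{gsum} are
nonzero at a given point.

\begin{lemma}\label{imitate}
Let $W:\R^n\to\R^n$ be computable, with a moderate bound and a moderate Lipschitz constant,
and consider an \al{END-OF-LINE} graph on $[N]$. There exist a moderate $h$ and an
admissible $f$ such that, for all $x$,
\[
\|\nabla f(x)-D(x)W(x)\|\le\frac1{10},\qquad\mbox{where}\qquad
D=I+\sum_{v\ne0}b_vD_{h,v}.
\]
Here $D(x)=I$ unless an $h$-digit of $x$ solves \al{END-OF-LINE}, and $D(x)\succeq I$
unless one solves \al{SINK}.
\end{lemma}

\begin{proof}
Let $X_0$ be the identity and $X_v=X_{h,v}$ for $v\ne0$. Whatever $h$, at most $n+1$ of the
$D_v(x)$ are nonzero, and $\sum_v\|D_v(x)\|\le\kappa N$. Let $\delta=1/(20\kappa N)$ and
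\[
V(x)=\sum_{z\in\Z^n}W_z\prod_{i=1}^n\big[H(x_i/a-z_i+1)-H(x_i/a-z_i)\big],
\]
where $W_z$ is the computed value of $W(az)$ to accuracy $\delta/2$. The products form a
partition of unity, so that $\|V-W\|\le\delta$ for a small moderate $a$. The derivatives of
$V$ up to order $p+1$ have a moderate bound $L_V$, and $V$ and $V'$ can be evaluated
exactly in polynomial time. Choose a moderate $h\le\delta/(5\sqrt nL_V)$ and define $f$ by
\eqref{fsum}. By \eqref{stair},
\[
\|b_vV(X_v(x))+r_v(x)-b_vW(x)\|\le\delta+5\sqrt nL_Vh\le2\delta,
\]
and the desired inequality follows from \eqref{gsum}. That formula only involves vertex
$0$, the $h$-digits of $x$ and their neighbours, so $\nabla f$ is computable. The
derivatives of $f$ are sums of at most $N$ moderately bounded terms.
\end{proof}

\subsection{Zero Euler characteristic and Lipschitz gradients}

If $\chi=0$, Hopf's theorem provides a continuous tangent field without zeros on $\calM$
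\cite[Chapter~5]{Hirs76}. Approximate it by a polynomial map with rational coefficients,
multiply by the polynomial matrix $\det(JJ^T)P$, scale, and cut off outside a cube
containing $\calU$. We obtain a fixed, compactly supported, piecewise polynomial $C^{p+1}$
field $V_0$ and a constant $\mu_0\in(0,\frac12)$ such that $JV_0=0$ and $\|V_0\|\ge1$ at
every $x\in\calU$ with $\|c(x)\|\le\mu_0$. At such points,
\begin{equation}\label{lower}
\|g_T(x)\|\ge V_0(x)^Tg(x)/\|V_0(x)\|.
\end{equation}

\begin{lemma}\label{sinkhard}
If $\chi=0$, then \CRIT{1}{p} is PPADS-hard for every $p\ge1$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{imitate} with $W=V_0$. If $x$ is $\mu_0$-critical and $D(x)\succeq I$,
then \eqref{lower} gives $\|g_T(x)\|\ge9/10$, which is impossible. Hence an $h$-digit of
$x$ is a sink.
\end{proof}

\noindent
Much more is true for $p=1$, because the graph may then be replaced by a path running
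through ever finer scales. The resulting function is akin to those of Balogh \cite{Balo03},
whose gradients are prescribed on Cantor sets.

\begin{lemma}\label{nphard}
Suppose that $\chi=0$. From a Boolean circuit $\varphi$, one can construct in polynomial
time an input of \CRIT{1}{1} with the following property. If $\varphi$ accepts exactly one
$v\in[N]$, then the promise holds and every solution reveals $v$.
\end{lemma}

\begin{proof}
Let $h_j=2^{-j}h$. Apply Lemma~\ref{telescope} with $V=V_0$ to the path
$N+1\to N\to\cdots\to0$, where $X_{N+1}$ is the identity and $X_j=X_{h_j,v}$ for $j\le N$.
This gives
\begin{equation}\label{gnp}
g=V_0-D_0V_0(X_0)+\sum_{j=0}^{N+1}D_jr_j.
\end{equation}
Since $V_0$ is a fixed $C^2$ map with compact support, \eqref{stair} yields
$\|r_j\|=\calO(h_j)$ and $\|r_j'\|=\calO(N)$, and therefore
\[
\|D_jr_j\|=\calO(Nh_j)\qquad\mbox{and}\qquad\|(D_jr_j)'\|=\calO(N^2).
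\]
We choose $h$ of order $1/N$ such that $\|D_jr_j\|\le2^{-j-2}$ for all $j$. Then
$|f|=\calO(h)$, $\|g\|=\calO(N)$ and $\|g'\|=\calO(N^3)$, and these bounds are moderate.

We now describe a program for $g$ which is written from $\varphi$ alone. Let $x$ and the
accuracy $2^{-k}$ be given. If $k\ge N$, it finds $v$ by exhaustive search and evaluates
\eqref{gnp} exactly, in a time polynomial in $k$ and the lengths of $x$ and $\varphi$. If
$k<N$, the terms with $j>k$ may be neglected, and the program runs $\varphi$ on the
$h_j$-digits of $x$ for $j=0,\ldots,k$. If one of them is accepted, then $v$ is known and
the remaining terms are evaluated. If none is, then $D_0(x)=\cdots=D_k(x)=0$ and the
program returns $V_0(x)$. Thus $f$ is admissible.

Finally, let $x$ be $\mu_0$-critical. If $v$ were not an $h$-digit of $x$, we would have
$D_0(x)=0$, hence $\|g(x)-V_0(x)\|\le\frac12$, and \eqref{lower} would give
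$\|g_T(x)\|\ge\frac12>\mu_0$.
\end{proof}

\noindent
This construction uses exponentially many scales, each of which the program visits only
when the requested accuracy demands it. It is thus a result on the bit model, and not on
the linear arithmetic circuits of \cite{KPPPY26}. We show next that it cannot survive a
bound on third derivatives.

\subsection{Counting instead of evaluating}

Let $s\le\epsilon/\kappa$ be moderate, with $\kappa$ sufficiently large, and let
$\calG\subset\calU$ be the set of points of $s^3\Z^n$ within distance $ns^3$ of $\calM$.
Membership of $\calG$ can be decided, and one of its points found, in polynomial time. We
first record a standard descent step.

\begin{lemma}\label{descent}
For an instance of \CRIT{q}{p}, there is a polynomial-time map $x\mapsto x^+$ from $\calG$
to itself such that $\|x^+-x\|\le s$ and, unless $x$ is a solution,
$f(x^+)\le f(x)-\epsilon s^q/32$.
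\end{lemma}

\begin{proof}
Let $y=\pi(x)$, $m_1(t)=g_T(y)^Tt$ and $m_2(t)=m_1(t)+\frac12t^TB(y)t$. For small $t$ in
the nullspace of $J(y)$,
\[
f(\pi(y+t))=f(y)+m_q(t)+\calO(\|t\|^{q+1}),
\]
because $\pi$ is a second-order retraction \cite{AM12}. Suppose that $x$ is not a solution.
Since $\|x-y\|=\calO(s^3)$, either $\|g_T(y)\|\ge\epsilon/2$, or $q=2$ and $B(y)$ has
curvature at most $-\epsilon/2$ along a unit tangent vector. In both cases the minimum of
$m_q$ over tangent $t$ with $\|t\|\le s/2$ is at most $-\epsilon s^q/16$. We approximate
the derivatives of $f$ in $m_q$ to accuracy $s^3$, using finite differences for the
Hessian. The lexicographically smallest minimizer $t$ of the resulting model is a fixed
semialgebraic function of $x$, $s$ and these approximations. We obtain $x^+$ by rounding
$\pi(y+t)$ to $\calG$. All errors add up to $\calO(s^{q+1})\le\epsilon s^q/32$.
\end{proof}

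\noindent
The next lemma converts a decrease of $f$ into an injection. It is a discrete form of
Stokes' theorem on the triangle with vertices $0$, $x$ and $y$.

\begin{lemma}\label{count}
Let $q\in\{1,2\}$ and $p\ge q+1$. From the program for $g$, one can construct circuits for
sets $A_x$ and maps $\iota_{x,y}$, $\jmath_{x,y}$ ($x,y\in\calG$) with the following
property, for some constant $\kappa_1$. If
\begin{equation}\label{decr}
\|y-x\|\le s\qquad\mbox{and}\qquad f(y)\le f(x)-\kappa_1s^{q+1},
\end{equation}
then $\iota_{x,y}$ maps $A_x\cup\{*\}$ into $A_y$ and has left inverse $\jmath_{x,y}$.
\end{lemma}

\begin{proof}
Let $K=s^{-2}$, $x^i=(i/K)x$ and $y^i=(i/K)y$. Let $w(a,b)$ be a computed integer within
one of $s^{-5}g(\frac{a+b}2)^T(b-a)$. For $1\le i\le K$, set
\[
m_i(x)=w(x^{i-1},x^i),\qquad e_i=w(x^i,y^i),\qquad e_0=0.
\]
The error bound for the midpoint rule gives $s^5m_i(x)=f(x^i)-f(x^{i-1})+\calO(s^5)$. We
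also have $s^5e_i=f(y^i)-f(x^i)-E(i/K)+\calO(s^5)$, where
\[
E(\tau)=f(\tau y)-f(\tau x)-\tau g\big(\tau\tfrac{x+y}2\big)^T(y-x).
\]
Now $E(0)=0$ and
\[
E'(\tau)=G(y)-G(x)-\nabla G\big(\tfrac{x+y}2\big)^T(y-x)\qquad\mbox{with}\qquad
G(z)=g(\tau z)^Tz.
\]
The $q$-th derivative of $G$ is Lipschitz continuous on bounded sets, uniformly for
$\tau\in[0,1]$, so $E'(\tau)=\calO(s^{q+1})$ when $\|y-x\|\le s$. The values of $f$ cancel
around the quadrilateral $x^{i-1},x^i,y^i,y^{i-1}$, and we deduce that
\[
|m_i(x)-m_i(y)+e_i-e_{i-1}|\le C
\]
for an integer $C=\calO(s^{q-2})$ independent of $x$, $y$ and $i$. Let $t_i=e_i+iC$ and
$n_i(x)=R-m_i(x)$, where the integer $R=\calO(s^{-4})$ is so large that
$n_i(x)\ge|t_{i-1}|+|t_i|$ for all such $x$, $y$ and $i$. Then
\begin{equation}\label{bins}
n_i(x)+t_{i-1}-t_i\le n_i(y),\qquad t_0=0,\qquad s^5t_K=f(y)-f(x)+\calO(s^{q+1}).
\end{equation}
In particular, \eqref{decr} implies $t_K\le-1$ if $\kappa_1$ is large enough.

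Let $A_x=\{(i,r):1\le i\le K,\ 1\le r\le n_i(x)\}$, viewed as $K$ bins of numbered tokens.
For every $1\le i<K$, move $t_i$ tokens from bin $i$ to bin $i+1$, or $-t_i$ tokens in the
opposite direction if $t_i<0$. A bin sends its first tokens to the left and its last ones
to the right, so no token moves twice. Put $*$ in bin $K$. By \eqref{bins}, bin $i$ now
holds at most $n_i(y)$ tokens. Renumber them consecutively, starting with those that came
from the left, then those that stayed, then the others. This defines $\iota_{x,y}$. The
image and the preimage of a token depend only on the integers $n_i(x)$ and $t_i$ of a
bounded number of neighbouring bins, and are thus found in polynomial time.
\end{proof}

\begin{lemma}\label{member}
\CRIT{q}{p} belongs to BLS if $p\ge q+1$. With values, it belongs to PLS if $p\ge q$.
\end{lemma}

\begin{proof}
Encode the points of $\calG$ by strings, identifying all other strings with one fixed point
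of $\calG$, and let $S(x)=x^+$. With values, use an approximation of $-f$ to accuracy
$\epsilon s^q/100$ as potential. Without them, take $s\le\epsilon/(32\kappa_1)$ and use the
sets $A_x$ with the maps $\iota_{x,x^+}$ and $\jmath_{x,x^+}$. If $(x,a)$ solves
\al{BLIND-ASCENT}, then \eqref{decr} fails for $y=x^+$, and $x$ is a solution by
Lemma~\ref{descent}.
\end{proof}

\subsection{Feasible curves}

\begin{lemma}\label{curves}
Suppose that $d=1$. Then \CRIT{1}{p} belongs to PPADS if $p\ge2$. With values, it can be
solved in polynomial time if $p\ge1$.
\end{lemma}

\begin{proof}
Approximate a regular parametrization of $\calM$ in the $C^1$ norm by a trigonometric
polynomial with rational coefficients, and compose with $\pi$. This gives a smooth
$\gamma:\R/\Z\to\calM$ such that $\gamma$ and $\gamma'$ are computable and $\gamma'$ does
not vanish. Let $\phi=f\circ\gamma$, so that $|\phi'|=\|g_T(\gamma)\|\,\|\gamma'\|$.
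Reversing $\gamma$ if necessary, we may assume that $\phi'(0)\le s$. Take an integer $L$ of
order $1/s$ and points $y^j\in\calG$ within $\calO(s^3)$ of $\gamma(j/L)$, with $j$ read
modulo $L$, such that $\|y^{j+1}-y^j\|\le s$. We claim that it suffices to find $j$ with
\begin{equation}\label{flat}
f(y^{j+1})\ge f(y^j)-\calO(s^2).
\end{equation}
Indeed, we then know $t_0=0$ and $t_1=j/L$ with $\phi'(t_0)\le\kappa s$ and
$\phi'(t_1)\ge-\kappa s$. Bisection, with $\phi'$ computed to accuracy $s$, preserves both
inequalities until $|t_1-t_0|\le s$. At that stage $|\phi'(t_0)|=\calO(s)$, and rounding
$\gamma(t_0)$ gives a solution.

With values, let $f_j$ be the computed value of $f(y^j)$ to accuracy $s^2$. Starting from
$(0,L)$, bisection maintains indices $j_0<j_1$ with $f_{j_1}\ge f_{j_0}$, and ends with
\eqref{flat}.

Without values, apply Lemma~\ref{count} with $q=1$ to the pairs $(y^j,y^{j+1})$. For
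$a\in A_{y^j}\cup\{*\}$, draw an arc from $(j,a)$ to $(j+1,\iota(a))$ whenever
$\iota(a)\in A_{y^{j+1}}$ and $\jmath(\iota(a))=a$. In- and out-degrees are at most one,
and no arc enters $(0,*)$. Either no arc leaves this vertex, or \al{SINK} provides another
vertex $(j,a)$ which no arc leaves. In both cases \eqref{decr} fails for the corresponding
$j$, which gives \eqref{flat}.
\end{proof}

\subsection{Hiding a circle of critical points}

We now turn to the converse of Lemma~\ref{member}, and fix an instance of
\al{BLIND-ASCENT}. We shall deform a bump $U(\theta,\cdot)$ of height $N+1$ on the plane
into one of height $N$. Translating, shrinking and raising bumps cannot lower their
maximum. The deformation will nevertheless consist of these operations only, except at
points which reveal a solution. For $a\in[N]$ and $y$ in any Euclidean space, let
\[
\ell_a(y)=1-H\big(N(\|y\|^2-1)-a\big)\qquad\mbox{and}\qquad
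\ell_*(y)=\beta(y)=1-H(\|y\|^2-1).
\]
These \emph{layers} equal one for $\|y\|\le1$ and zero for $\|y\|^2\ge2$. At a given $y$,
the gradient of $\ell_a$ is nonzero for at most one $a\in[N]$, namely
$\lfloor N(\|y\|^2-1)\rfloor$. With $r=1/(8N)$ and $y\in\R^2$, define large and small
copies of the layers by
\[
L_{a,v}(y)=\ell_a\Big(\frac{y-z_v}{r}\Big),\quad z_v=(4rv,0),\qquad
\bar L_{a,v}(y)=\ell_a\Big(\frac{y-\bar z_v}{r^2}\Big),\quad \bar z_v=(4rS(v),4r^2v).
\]
All are supported in the unit disc. Copies of the same size with different $v$ have
disjoint supports, and
\begin{equation}\label{nested}
L_{b,S(v)}=1\quad\mbox{on the support of}\quad\bar L_{a,v}\qquad\mbox{for all $a$ and $b$.}
\end{equation}
We call $kL_{*,v}+\sum_{a\in A_v}L_{a,v}$ the \emph{pile} of $v$, and denote by $U^{(k)}$
the sum of these piles over $v\in[N]$.

The deformation is a sequence of moves of two kinds. In a \emph{transport}, centres and
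radii are interpolated linearly. In an \emph{exchange}, one sum of layers is replaced by
another by interpolating their coefficients linearly; additions and deletions are special
cases.

\framed{{\bf Construction of $U$}
\begin{description}
\item[Step 0: Initialization.] Start from $(N+1)\beta$ and transport it to $(N+1)L_{*,0}$.
Add $(N+1)\sum_{v\ne0}L_{*,v}$. For each $a\in[N]$ in turn, add
$\sum_{v:a\in A_v}L_{a,v}$. This gives $U^{(k)}$ with $k=N+1$.
\item[Step 1: Transport.] Reduce the radius of all piles from $r$ to $r^2$. Move their
centres vertically to $(4rv,4r^2v)$, then horizontally to $\bar z_v$. The pile of $v$ is
now $(k-1)\bar L_{*,v}$ plus one layer $\bar L_{a,v}$ for each $a\in A_v\cup\{*\}$. Call
the latter layers \emph{active}.
\item[Step 2: Deletion.] For each $a\in[N]\cup\{*\}$ in turn, delete the active
$\bar L_{a,v}$ for which $(v,a)$ solves \al{BLIND-ASCENT}.
\item[Step 3: Merging.] For each $b\in[N]$ in turn, exchange the sum of the remaining
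active $\bar L_{a,v}$ with $\iota_v(a)=b$ for $\sum_{w:b\in A_w}L_{b,w}$. Then exchange
$(k-1)\sum_v\bar L_{*,v}$ for $(k-1)\sum_wL_{*,w}$. This gives $U^{(k-1)}$. Decrease $k$ by
one and return to Step~1 if $k>0$.
\item[Step 4: Termination.] For each $a\in[N]$ in turn, exchange
$\sum_{v:a\in A_v}L_{a,v}$ for $\beta$. This gives $N\beta$.
\end{description}}

\noindent
The $\calO(N^2)$ moves occupy equal consecutive subintervals of $\theta\in[0,1]$, each
being parametrized by means of $H$. We obtain a $C^{p+1}$ function $U=\sum_aU_a$ of
$(\theta,y)$, where $U_a$ collects the terms made from $\ell_a$, for
$a\in[N]\cup\{*\}$. For $\xi\in\R^{n-3}$, let
\begin{equation}\label{Delta}
\Delta(\theta,y,\xi)=\beta(\xi)\beta(y)\|y\|^2
+\frac1{N+1}\Big[\theta\,\beta(\xi)\beta(y)+\sum_a\ell_a(\xi)U_a(\theta,y)\Big].
\end{equation}
Each $U_a$ has its own cut-off in $\xi$, since a common one would make the gradient depend
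on the value of $U$, which we cannot compute.

\begin{lemma}\label{gadget}
The function $\Delta$ is admissible on $\R/\Z\times\R^2\times\R^{n-3}$, vanishes if
$\|y\|^2\ge2$ or $\|\xi\|^2\ge2$, and satisfies $\|\nabla_\xi\Delta\|=\calO(1)$. For
$\|\xi\|\le1$, the function $F=\|y\|^2-\Delta$ depends on $(\theta,y)$ only, and every
point where $\|\nabla F\|\le N^{-3}/\kappa$ reveals a solution of \al{BLIND-ASCENT}.
\end{lemma}

\begin{proof}
To order $p+1$, the bracket in \eqref{Delta} agrees with
$(N+1+\theta)\beta(\xi)\beta(y)$ at $\theta=0$ and with $(N+\theta)\beta(\xi)\beta(y)$ at
$\theta=1$. Hence $\Delta$ is periodic and of class $C^{p+1}$, and its derivatives are
bounded by powers of $N$.

During Step~1, the piles are separated first by the first coordinate of their centres and
then by the second. Thus $y$ always meets at most one large pile and one small or moving
pile, whose indices can be read from $y$. It follows that each $U_a$ is computable,
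together with its gradient, that $0\le U_a\le2$ for $a\ne*$, and that $U_*=\calO(N)$. The
gradient of $\ell_a(\xi)U_a$ can be nonzero for the following labels only: $*$; one label
determined by $\|\xi\|$; one determined by $y$ for each of the two piles; and those being
exchanged, which are the current $a$ in Steps~0, 2 and~4, or $b$ and $\jmath_v(b)$ in
Step~3, $v$ being the small pile met by $y$. Therefore $\nabla\Delta$ is computable. Since
$\|\nabla\ell_a\|=\calO(N)$ and $\|\nabla\beta\|=\calO(1)$, we also obtain the bound on
$\nabla_\xi\Delta$.

We next claim that, for some $C=\calO(N^2)$,
\begin{equation}\label{HJ}
\partial_\theta U\ge-C\|\nabla_yU\|,
\end{equation}
except during a move of Step~2 and on the support of a layer being deleted. In a transport,
the piles have disjoint supports, and on that of a pile with centre $z(\theta)$ and radius
$\rho(\theta)$ we have $\partial_\theta U=-\nabla_yU^T(z'+\rho'(y-z)/\rho)$, which gives
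\eqref{HJ}. In the exchanges of Steps~0, 3 and~4, the new term is pointwise at least the
old one, so that $\partial_\theta U\ge0$. This is clear in Steps~0 and~4. In Step~3, a
remaining active layer with $\iota_v(a)=b$ satisfies $a=\jmath_v(b)$ and $b\in A_{S(v)}$.
There is thus at most one such layer for each $v$, their sum is at most one, and the new
term equals one on their supports by \eqref{nested}. The last exchange of Step~3 is
covered by \eqref{nested} as well. This proves the claim. At an exceptional point, $\theta$
determines $a$ and $y$ determines $v$ such that $(v,a)$ is a solution. Approximations of
$\theta$ and $y$ leave a bounded number of candidates, which can be tested.

Finally, for $\|\xi\|\le1$,
\[
F=(1-\beta(y))\|y\|^2-\frac{\theta\beta(y)}{N+1}-\frac{U(\theta,y)}{N+1}.
\]
The first two terms are independent of $y$ on the unit disc, and all three are
nondecreasing functions of $\|y\|$ outside it. Hence
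$\|\nabla_yF\|\ge\|\nabla_yU\|/(N+1)$ everywhere, and
$\|\nabla_yF\|\ge2(1-\beta)\|y\|\ge1$ where $\beta\le\frac12$. Where $\beta\ge\frac12$ and
\eqref{HJ} holds,
\[
\partial_\theta F=-\frac{\beta+\partial_\theta U}{N+1}
\le C\|\nabla_yF\|-\frac1{2(N+1)},
\]
so that $\|\nabla F\|\ge1/(2(N+1)(C+1))$.
\end{proof}

\noindent
Subtracting $\Delta$ thus hides the circle of minimizers of $\|y\|^2$ on
$\R/\Z\times\R^2$. It remains to find a function on $\calM$ whose solutions all lie on such
circles.

\begin{lemma}\label{blshard}
\CRIT{q}{p} is BLS-hard for every $p\ge q$ in each of the following cases:
(a) $q=1$, $\chi=0$ and $d\ge4$; (b) $q=1$ and $\calM$ is the unit sphere of $\R^4$;
(c) $q=2$ and $d\ge3$.
\end{lemma}

\begin{proof}
We first exhibit a smooth $\phi$ on $\calM$ whose exact critical points of order $q$ form
finitely many disjoint circles, near each of which there are coordinates
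$(\theta,y,\zeta)\in\R/\Z\times\R^2\times\R^{d-3}$ with
\begin{equation}\label{normal}
\phi={\rm const}\pm\big(\|y\|^2+Q(\zeta)\big),\qquad Q(\zeta)=\sum_i\pm\zeta_i^2.
\end{equation}
In case (a), we use Asimov's theorem \cite{Asim75}: a closed connected manifold with $d\ge4$
and $\chi=0$ has a decomposition into round handles $S^1\times D^k\times D^{d-1-k}$. As for
ordinary handles, such a decomposition comes from a function whose critical set consists of
the core circles, and which is a constant plus a signed sum of $d-1$ squares near each of
them \cite{Miyo82}. As $d-1\ge3$, two of the signs agree, giving \eqref{normal}. In case
(b), take $\phi=x_1^2+x_2^2$. In case (c), take a Morse function with a single local
minimizer \cite[\S8]{Miln65h}, near which it is ${\rm const}+\|u\|^2+\|w\|^2$ with
$u\in\R^2$. Add $\tau^2k(\|u\|^2/\tau^2)\omega(w)$, where $\omega$ is a cut-off equal to
one near $w=0$, $k$ has compact support, and the only critical point of $t+k(t)$ on
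$[0,\infty)$ is a nondegenerate minimizer at $t=1$. For small $\tau$, the local minimizer
is replaced by a saddle point of index two and a circle of minimizers satisfying
\eqref{normal}.

These fixed data can be made computable. Extend them smoothly off $\calM$, representing
$\theta$ as the argument of a map into $\R^2\setminus\{0\}$. Around each circle, choose a
small neighbourhood $\calN\subset\calU$ which is a finite union of dyadic cubes. Replace
$\phi$, the coordinates and the constants by $C^2$-close rational polynomials. Then use
fixed piecewise polynomial cut-offs to make $\phi$ compactly supported and equal to the
right-hand side of \eqref{normal} on each $\calN$. If the approximations are close enough,
three properties persist by compactness: $(\theta,y,\zeta)$ is a local diffeomorphism on
$\calN\cap\calM$; $(y,\zeta,c)\ne0$ on $\partial\calN$; and $\phi$ has no critical point of
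order $q$ on $\calM$ outside the interiors of the sets $\calN$.

Choose a constant $R$ such that $2R-\sup\|\nabla_\xi\Delta\|/R\ge1$ for all instances.
Multiply $(y,\zeta)$ by a constant $\Gamma$ and $\phi$ by $\Gamma^2$, which preserves
\eqref{normal}. With the sign of \eqref{normal}, let
\[
f=\phi\mp\Delta\big(\theta,y,(\zeta/R,\Gamma c)\big)\quad\mbox{on each }\calN,
\qquad f=\phi\quad\mbox{elsewhere}.
\]
For large $\Gamma$, the correction vanishes near $\partial\calN$, and $f$ is admissible. On
$\calN\cap\calM$, the gradient of $f$ with respect to $\zeta$ has norm at least one if
$\|\zeta\|\ge R$, while $f={\rm const}\pm(F(\theta,y)+Q(\zeta))$ if $\|\zeta\|\le R$. Now
let $x$ be $\mu$-critical of order $q$. Then $\pi(x)$ is $\calO(\Lambda\mu)$-critical. For
a small enough moderate $\mu$, it must lie in some $\calN$, with $\|\zeta\|\le R$ and
$\|\nabla F\|\le N^{-3}/\kappa$. It reveals a solution by Lemma~\ref{gadget}.
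\end{proof}

\subsection{Nonzero Euler characteristic}

In the remaining case, every tangent field has a zero, and the objective plays no role in
the existence of first-order points. For general vector fields on even-dimensional spheres
and on surfaces of higher genus, see \cite{GH21}.

\begin{lemma}\label{ppad}
If $\chi\ne0$, then \CRIT{1}{p} is PPAD-complete for every $p\ge1$.
\end{lemma}

\begin{proof}
\emph{Hardness.} Note that $d\ge2$. By \cite{CD09}, a given \al{END-OF-LINE} instance
reduces to a Sperner problem. In it, a triangle $T$ is regularly subdivided, a circuit
assigns three colours to the vertices so that colour $i$ is absent from the side opposite
corner $i$, and a cell with all three colours is sought. Let $T$ have corners $(1,0)$,
$(0,1)$ and $(-1,-1)$. Send each vertex of colour $i$ to corner $i$, and interpolate
linearly on cells to obtain $\Psi:T\to T$. This maps each side into itself, and each cell
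lacking a colour into $\partial T$. Extend it by
$\Psi(tu)=t[(2-t)\Psi(u)+(t-1)u]\in t\,\partial T$ for $u\in\partial T$ and $1\le t\le2$,
and by the identity outside $2T$. For $(u,w)\in\R^2\times\R^{d-2}$, let
\[
\Phi(u,w)=\big(u+\beta(w)(\Psi(u)-u),\,w\big).
\]
Then $\Phi$ is the identity outside the ball of radius four, and $\|\Phi(u,w)\|<\frac13$
only if $u$ lies in a cell with three colours.

Choose a rational $a$ such that $a^Tx$ is a Morse function on $\calM$. Surround the
finitely many zeros of $P(x)a$ by disjoint rational balls, on which the Gram--Schmidt
process gives a smooth semialgebraic orthonormal basis $Z(x)$ of the tangent space. Scale
$a$ so that $\|P(x)a\|\ge5$ on the rest of $\calM$. Define $W=Z\Phi(Z^Ta)$ on $\calM$
within the balls and $W=Pa$ outside them; both formulas agree near the boundaries. Extend
$W$ to $\R^n$ as $W\circ\pi$ times a Lipschitz cut-off, and apply Lemma~\ref{imitate} with
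the given graph. If $x$ is $\mu$-critical for a small moderate $\mu$, then either an
$h$-digit of $x$ is a solution, or $D(x)=I$ and $\|W(\pi(x))\|<\frac13$. In the latter case
$Z(\pi(x))^Ta$ locates a cell with three colours.

\emph{Membership.} Let $g_N=J^Tc$, which is orthogonal to $g_T$. Fix a finite union
$\calK\subset\calU$ of dyadic cubes with $\calM$ in its interior, and a computable
Lipschitz $\omega:\calK\to[0,1]$ equal to one near $\calM$ and to zero on $\partial\calK$.
Let $\bar g_N$ be the piecewise linear interpolant of $g_N$ on a fixed Freudenthal
triangulation $\calT_0$ of $\calK$, so fine that $\|\bar g_N-g_N\|\le\frac12\|g_N\|$ where
$\omega<1$. Set
\[
G=\omega(g_T+g_N)+(1-\omega)\bar g_N.
\]
We have $G^Tg_N\ge\frac12\|g_N\|^2$ where $\omega<1$, and $\|G\|^2=\|g_T\|^2+\|g_N\|^2$
elsewhere. Hence, for $\epsilon'=\epsilon/\kappa$, the inequality $\|G(x)\|\le\epsilon'$
implies that $\omega(x)=1$ and that $x$ is a solution. Moreover, $G$ and $g_N$ have the
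same degree on $\calK$. This degree is $\chi$ \cite[\S6]{Miln65}, because $g_N$ vanishes
only on $\calM$ and points out of thin tubes around it, as
$g_N^T(x-\pi(x))=\|c\|^2+\calO(\|c\|^3)$.

On a dyadic refinement $\calT$ of $\calT_0$ with moderate mesh, interpolate computed values
of $G$ to obtain a piecewise linear $\bar G$ with $\|\bar G-G\|\le\epsilon'/2$ and
$\bar G=\bar g_N$ on $\partial\calK$. Let $e$ be the first coordinate vector and
$w=(\tau,\ldots,\tau^n)$. For a small moderate $\tau$, we have $\|w\|\le\epsilon'/2$, and
$w$ avoids every proper affine subspace of the form ${\rm aff}\,\bar G(\sigma)$ or
${\rm aff}\,\bar G(\sigma)+\R e$, where $\sigma$ is a face of $\calT$. Indeed, each of them
lies in a hyperplane with integer coefficients of polynomial length. The set
\[
\{(x,t)\in\calK\times[0,\infty):\bar G(x)=w+te\}
\]
is then a compact, consistently oriented, piecewise linear one-dimensional manifold, with
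at most one segment over each $n$-simplex \cite{ES76}. Its segments are the arcs of a graph
whose successors and predecessors are found by linear algebra. The ends with $t=0$ are
solutions, and their signed number is $\pm\chi$. The other ends lie over $\partial\calK$.
There is at most one over each boundary facet of $\calT_0$, on which $\bar G$ is affine, so
they can all be listed. Among them, the numbers of sources and sinks differ by $|\chi|$.
After reversing all arcs if necessary and joining each listed sink to a listed source,
$|\chi|$ known sources remain, and any other end is a solution. Finding another end, given
any fixed positive number of sources, is in PPAD \cite{GH21}.
\end{proof}

\subsection{Combined complexity}

We can now collect our results.

\begin{theorem}\label{main}
Suppose that A0 and A1 hold.
\begin{enumerate}
\item If $\chi=0$, then \CRIT{1}{1} is NP-hard under randomized reductions. In particular,
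it has no polynomial-time algorithm unless NP $=$ RP.
\item If $\chi=0$ and $p\ge2$, then \CRIT{1}{p} is PPADS-hard and belongs to BLS. It is
PPADS-complete if $d=1$, and BLS-complete if $d\ge4$ or $\calM$ is the unit sphere of
$\R^4$.
\item If $\chi\ne0$ and $p\ge1$, then \CRIT{1}{p} is PPAD-complete.
\item If $d\ge3$ and $p\ge3$, then \CRIT{2}{p} is BLS-complete, whatever $\chi$.
\item With values, all these problems belong to PLS. The first-order ones belong to CLS if
$\chi\ne0$, and can be solved in polynomial time if $d=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Valiant and Vazirani \cite{VV86} give a randomized polynomial-time procedure which adds
constraints to a circuit in such a way that, if it was satisfiable, exactly one accepted
input remains with inverse-polynomial probability. Since a candidate input can be checked,
item~1 follows from Lemma~\ref{nphard}. Item~2 results from Lemmas~\ref{sinkhard},
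\ref{member}, \ref{curves} and~\ref{blshard}, item~3 is Lemma~\ref{ppad}, and item~4
results from Lemmas~\ref{member} and~\ref{blshard}. Item~5 follows from
Lemmas~\ref{member}, \ref{curves} and~\ref{ppad} and the equality CLS $=$ PPAD $\cap$ PLS
\cite{FGHS23}.
\end{proof}

\section{Illustration}\label{sec:illus}

All the first-order behaviours of Theorem~\ref{main} already occur for the single
constraint $\|x\|^2=1$.
\begin{enumerate}
\item For $n=2$, as in the problem {\tt BT1} on which \cite{GT25} displays the effect of
noise, $\calO(\log(1/\epsilon))$ evaluations of $f$ and $g$ suffice. Without $f$, the
problem is NP-hard for Lipschitz gradients and PPADS-complete for Lipschitz Hessians. It is
then at least as hard as computing a Brouwer fixed point, although it has one degree of
freedom.
\item For odd $n\ge3$, the problem is in CLS with values and PPAD-complete without them.
\item For even $n\ge4$, it is in PLS with values. Without them, it is NP-hard or
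BLS-complete according to the smoothness of the objective.
\end{enumerate}
The last description also applies to the orthogonality constraints $X^TX=I$ with
$X\in\R^{l\times k}$, $2\le k<l$ and $l\ge4$, for which $d\ge5$ and $\chi=0$ (rotating the
first two columns defines a tangent field without zeros).

None of this contradicts the known rates. Gradient descent on $\calM$ with a fixed stepsize
uses no values and solves \CRIT{1}{1} in $\calO(\epsilon^{-2})$ iterations \cite{BAC19}.
The instances of Lemma~\ref{nphard} have $\epsilon$ of order $N^{-3}$, so this bound exceeds
the cost of trying all $N$ inputs of the circuit. The loss we have identified concerns high
accuracy or, equivalently after scaling, large Lipschitz constants.

\section{Conclusions and perspectives}\label{sec:concl}

We have determined how the complexity of full-rank equality-constrained optimization changes
when the objective cannot be evaluated. When the topology of the feasible set forces a
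first-order point to exist, the problem is exactly as hard as finding a fixed point. When
it does not, and the gradient is merely Lipschitz continuous, the problem is NP-hard, even
in cases which bisection solves as soon as values are supplied. For smoother objectives,
the value retains a computational meaning as the size of a set. The resulting class, blind
local search, describes first-order points in zero characteristic from dimension four on,
and second-order points from dimension three on.

Some questions are left unanswered. For $p\ge2$ and $\chi=0$, we have not found the exact
class of the first-order problem on the two-dimensional torus, where the piles of our
construction have no room to pass each other, nor on general three-dimensional manifolds.
We do not know whether randomization can be removed from the first item of
Theorem~\ref{main}, or whether BLS coincides with a class studied before. It would finally
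be interesting to establish whether the hardness described here occurs for explicit
objectives, such as free energies, whose gradients are more accessible than their values.

\end{document}
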